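\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\B{\mathbf{B}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\K{\mathbf{K}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\uu{\mathbf{u}}
\def\F{\mathcal{F}}
\def\ball{\mathcal{B}}
\DeclareMathOperator{\osc}{osc}

\title[Convergence exponents in semi-infinite optimization]{Sharp convergence exponents for Lasserre's method in semi-infinite polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
To solve the semi-infinite polynomial program
\[f^*:=\inf_{\x\in\X}\{f(\x): g(\x,\y)\le0\ \ \forall\y\in\Y_\x\},\qquad \X\subset\R^n,\]
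Lasserre replaces $\Phi(\x)=\max\{g(\x,\y):\y\in\Y_\x\}$ by its $L_1$-optimal sum-of-squares majorant of degree $2d$. His convergence theorem has no rate. We determine the worst-case rate, up to logarithmic factors, for all $n\ge2$ when $\Phi$ is Lipschitz. Under a cone condition at a minimizer, the best value found up to order $d$ exceeds $f^*$ by at most $d^{-3/n+o(1)}$ if the constraint is slack, and by at most $d^{-3/(n+1)+o(1)}$ if it is active and regular. Neither exponent can be increased. The second is attained by a linear semi-infinite program with a fixed index set in $\R^4$. Without any continuity of $\Phi$ we obtain the exponent $2/n$ in the slack case.
\end{abstract}

\maketitle

\section{Introduction}
This paper is about the problem
\begin{equation}\label{P}
\mathbf{P}:\qquad f^*:=\inf_{\x\in\X}\,\{f(\x): g(\x,\y)\le0\ \ \forall\y\in\Y_\x\},
\end{equation}
with polynomials $f,g$ and compact basic semi-algebraic sets $\X\subset\R^n$, $\Y_\x\subset\R^p$. Its constraint reads $\Phi(\x)\le0$, where $\Phi(\x):=\max_{\y\in\Y_\x}g(\x,\y)$.

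The method of Lasserre \cite{sip}, built on \cite{param}, uses one semidefinite program to compute a polynomial $\Phi_d\ge\Phi$ of degree at most $2d$ whose integral is as small as possible. For $\epsilon\ge0$ it then computes
\begin{equation}\label{fd}
f^\epsilon_d:=\min_{\x\in\X}\{f(\x):\Phi_d(\x)\le\epsilon\},\qquad
\tilde f^\epsilon_d:=\min_{\ell\le d}f^\epsilon_\ell .
\end{equation}
When $\X$ is the closure of an open set, \cite[Theorem 3.4]{sip} shows that (a) for $\epsilon>0$ one eventually has $\tilde f^\epsilon_d<f^*+\epsilon$, and (b) $\tilde f^0_d\to f^*$ if $\Phi(\x^*)<0$ at some minimizer $\x^*$. It does not say how large $d$ must be.

The same majorants were later used in \cite{quant} to approximate sets defined with quantifiers. Other semidefinite methods for $\mathbf{P}$ appear in \cite{hkn,hunie}, and \cite{guo} analyzes the rate of a different method for SOS-convex data. Closer to our question, the authors of \cite{korda,stl} bound the integrated error of related hierarchies by combining polynomial approximation with an effective Positivstellensatz, and the optimal effective form of Putinar's theorem was recently obtained in \cite{opt}. However, \eqref{fd} depends on $\Phi_d$ only near the minimizers, and an integrated bound allows the whole error to sit there. Since the $L_1$-error can be of order $d^{-2}$ even for constant $\Phi$, such a bound gives at best $d^{-2/n}$ in case (b). To our knowledge the true rate of \eqref{fd} was not known.

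\subsection*{Contribution}
We keep the scheme \eqref{fd} unchanged and take $n\ge2$. Theorem \ref{th-rate} gives a polynomial rate in both (a) and (b), and also covers active constraints with $\epsilon=0$. If $\X$ contains a solid cone with apex at a minimizer $\x^*$, then $\tilde f^\epsilon_d\le f^*+C(\log d)^5d^{-\lambda}$, where:
\begin{itemize}
\item $\lambda=2/n$ if $\Phi(\x^*)<\epsilon$;
\item $\lambda=3/n$ if in addition $\Phi$ is Lipschitz, which holds whenever $\Y_\x$ does not depend on $\x$;
\item $\lambda=3/(n+1)$ if $\Phi$ is Lipschitz, $\Phi(\x^*)=\epsilon=0$, and $\Phi$ decreases at least linearly on the cone.
\end{itemize}
Theorem \ref{th-sharp} shows that the last two exponents are optimal for every $n\ge2$. We do not know whether the first one is.

The upper bounds come from a localization theorem (Theorem \ref{th-local}). For at least half of the orders, the error of $\Phi_d$ on a given small ball is smaller than the global bound by a factor of about $d$. The lower bounds come from the coefficient of top degree of one multiplier. Optimality forces this coefficient to be large, and it then raises $\Phi_d$ near $\x^*$. This construction starts from an example of Stengle \cite{stengle}, solved exactly in \cite{henrion} and simplified in \cite{hs}.

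\section{Notation, definitions and preliminary results}
We write SOS for ``sum of squares'', $\ball(\z,r)$ for the closed Euclidean ball, and $T_k,U_k$ for the Chebyshev polynomials of the first and second kind. The norm $\|P\|$ of a polynomial is the Euclidean norm of its coefficients. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data of the problem, but never on a relaxation order.

Let $\B:=[-1,1]^n\supseteq\X$, let $\mu$ be the uniform probability measure on $\B$, and put $\theta_i:=1-x_i^2$. Finitely many $h_j\in\R[\x,\y]$ define
\[\Y_\x=\{\y:h_j(\x,\y)\ge0\ \ \forall j\},\qquad \K:=\{(\x,\y):\x\in\B,\ \y\in\Y_\x\}.\]

\subsection*{Quadratic modules}
Given finitely many polynomials, called generators, $Q_d$ is the cone of sums of terms $\sigma h$, where $\sigma$ is SOS, $h$ is $1$ or a generator, and $\deg\sigma h\le2d$. The generators are \emph{Archimedean} if some $Q_d$ contains a constant minus the sum of the squares of all the variables. Put $\eta_k:=(\log k)^4/k^2$.

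\begin{theorem}[{\cite[Theorem 2.2]{opt}}]\label{th-putinar}
Let Archimedean generators define a nonempty set, and let the polynomial $P$ be nonnegative on this set. There are $C,k_0$, depending on $P$ and the generators, such that $P+C\eta_k\in Q_k$ for all $k\ge k_0$.
\end{theorem}

The proof supplied with \cite{opt} is a Lean formalization. We use this theorem only for the upper bounds.

From now on the generators are the $h_j$ and $\theta_i$. As in \cite{sip}, we assume that they are Archimedean and that $\Y_\x\neq\emptyset$ for all $\x\in\B$. Then $\Phi$ is bounded and semi-algebraic on $\B$, and it is upper semicontinuous \cite[Lemma 3.1]{sip}.

\begin{corollary}\label{cor-unif}
For each $D$ there are $C,k_0$ such that $P+C\|P\|\eta_k\in Q_k$ for all $k\ge k_0$ and all $P$ of degree at most $D$ that are nonnegative on $\K$.
\end{corollary}
\begin{proof}
Let $P_\uu$ be the polynomial with coefficient vector $\uu$. The set of $\uu$ with $\|\uu\|\le1$ and $P_\uu\ge0$ on $\K$ is closed and semi-algebraic. By \cite[Theorem 2.7.2]{bcr} it is a finite union of nonempty sets $\{\uu:b_l(\uu)\ge0\ \forall l\}$, and we may include $1-\|\uu\|^2$ among the $b_l$. For each of these sets, apply Theorem \ref{th-putinar} to the single polynomial $(\uu,\x,\y)\mapsto P_\uu(\x,\y)$ and the generators $b_l,h_j,\theta_i$. Then fix $\uu$, so that the $b_l$ become nonnegative constants.
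\end{proof}

\subsection*{Univariate polynomials}
We use two classical facts about a polynomial $P(u)$ of degree at most $2k$ that is nonnegative on $[0,w]$, $w>0$. First, $P=\sigma+u(w-u)\psi$, where $\sigma,\psi$ are SOS and both terms have degree at most $2k$ (Markov--Luk\'acs). Second, if $\tau$ is its coefficient of $u^{2k}$, then Chebyshev's extremal theorem applied to $P-\frac12\max_{[0,w]}P$ gives
\begin{equation}\label{cheb}
\max_{[0,w]}P\ \ge\ 4\,|\tau|\,(w/4)^{2k}.
\end{equation}

\begin{lemma}\label{lem-U}
For $\Lambda\ge1$ and $0<\zeta<1$ there is a polynomial $U$ of degree at most $\sqrt\Lambda\log(2/\zeta)$ with $|(1+u)U(u)-1|\le\zeta$ on $[0,\Lambda]$.
\end{lemma}
\begin{proof}
Let $k:=\lceil\sqrt\Lambda\log(2/\zeta)\rceil$ and define $U$, of degree $k-1$, by
\[(1+u)U(u)=1-T_k(1-2u/\Lambda)/T_k(1+2/\Lambda).\]
We have $2T_k(1+2/\Lambda)\ge(1+2/\sqrt\Lambda)^k\ge e^{k/\sqrt\Lambda}\ge2/\zeta$.
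\end{proof}

\subsection*{Oscillation}
For $\psi:\R^n\to\R$, let $\osc\psi(\x,\rho)$ be the supremum minus the infimum of $\psi$ on $\ball(\x,\rho)$.

\begin{lemma}\label{lem-osc}
If $\psi$ is bounded and semi-algebraic, there is $C$ such that
\[\int_{\ball(\z,r)}\osc\psi(\x,\rho)\,d\x\le C\rho\,r^{n-1}\qquad\text{for all }\z\in\R^n\text{ and }r,\rho>0.\]
\end{lemma}
\begin{proof}
This is clear for $\rho>r$, so let $\rho\le r$. Describe $\{(\x,\beta):\psi(\x)>\beta\}$ by sign conditions on finitely many polynomials. For fixed $\beta$, let $Z_\beta$ be the zero set of the product of those that do not vanish identically in $\x$. If $\beta$ lies strictly between the infimum and the supremum of $\psi$ on $\ball(\x,\rho)$, then this ball meets $Z_\beta$.

By Wongkew's theorem \cite{wongkew}, the points of a ball of radius $r$ within distance $\rho\le r$ of the zero set of a nonzero polynomial have volume at most $C\rho r^{n-1}$, where $C$ depends only on $n$ and the degree. Apply this to $Z_\beta$ and integrate over $\inf\psi\le\beta\le\sup\psi$.
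\end{proof}

\section{Main result}
The semidefinite program of \cite{sip} is
\begin{equation}\label{sdp}
\inf\Big\{\int_\B q\,d\mu:\ q\in\F_d\Big\},\qquad \F_d:=\{q\in\R[\x]_{2d}:\ q-g\in Q_d\}.
\end{equation}
Every $q\in\F_d$ satisfies $q\ge\Phi$ on $\B$, so $f^0_d\ge f^*$. For the upper bounds, $\Phi_d$ may be any element of $\F_d$ that is optimal to within $d^{-3}$. If \eqref{sdp} or the problem in \eqref{fd} is infeasible, we put $f^\epsilon_d=+\infty$.

Let $\gamma:=2$ if $\Phi$ is Lipschitz on $\B$ and $\gamma:=1$ otherwise, and put
\[\delta_d:=(\log d)^{3\gamma-1}\,d^{-\gamma}.\]

We shall combine certificates with SOS weights whose sum is only approximately $1$. The following lemma corrects the discrepancy.

\begin{lemma}\label{lem-patch}
There are $C,d_0$ with the following property. Let $d\ge d_0$, $\zeta>0$, and let $P,S\in\R[\x]$ satisfy $P-Sg\in Q_d$, $\deg S\le d$, and $|S-1|\le\zeta$ on $\B$. Then some $q\in\F_d$ satisfies $q-\Phi\le P-S\Phi+C\zeta$ on $\B$.
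\end{lemma}
\begin{proof}
Choose $M$ and $d_0\ge\deg g$ with $M-g^2\in Q_{d_0}$. The polynomial $q:=P+(S-1)^2/(4\zeta)+\zeta M$ obeys the stated bound, and
\[q-g=(P-Sg)+\frac{(S-1+2\zeta g)^2}{4\zeta}+\zeta(M-g^2)\in Q_d.\qedhere\]
\end{proof}

\subsection{Approximating the function $\Phi$}
We first construct one feasible polynomial whose error is small on every ball. The method is classical: we average quadratic majorants of $\Phi$ against a Jackson kernel.

\begin{lemma}\label{lem-good}
For all large $d$ there is $q\in\F_d$ with
\[\int_{\B\cap\ball(\z_0,r)}(q-\Phi)\,d\mu\le C\delta_d\,r^{n-1}\qquad\text{for all }\z_0\in\R^n,\ r>0.\]
\end{lemma}
\begin{proof}
Let $k:=\lfloor d/(8n)\rfloor$ and $\eta:=\eta_k$. Extend $\Phi$ to $\R^n$ by composing it with the projection onto $\B$. The extension is bounded and semi-algebraic, and it is Lipschitz if $\gamma=2$.

If $\gamma=1$, put $G:=0$. If $\gamma=2$, put $G:=\nabla\Phi$ where $\Phi$ is differentiable and $G:=0$ elsewhere; this map is bounded and semi-algebraic. Let $l_\z(\x):=\Phi(\z)+G(\z)\cdot(\x-\z)$. On $\ball(\z,\rho)$ we have
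\begin{equation}\label{taylor}
|\Phi-l_\z|\le\begin{cases}\osc\Phi(\z,\rho)&\text{if }\gamma=1,\\ \rho\sum_i\osc G_i(\z,\rho)&\text{if }\gamma=2.\end{cases}
\end{equation}
Define the bounded semi-algebraic function
\[\omega(\z):=\sup_{\x\in\B}\frac{|\Phi(\x)-l_\z(\x)|}{1+\|\x-\z\|^2/\eta}\quad\text{for }\z\in2\B,\qquad \omega:=0\text{ elsewhere}.\]
With $\rho_i:=2^i\sqrt\eta$ we have $\omega(\z)\le\sum_i4^{1-i}\sup_{\ball(\z,\rho_i)}|\Phi-l_\z|$, where $0\le i\le C\log k$. So \eqref{taylor} and Lemma \ref{lem-osc} give, for all $\z_0$ and $r$,
\begin{equation}\label{omega}
\int_{\ball(\z_0,r)}\omega\,d\z\le Cr^{n-1}\sum_i4^{-i}\rho_i^\gamma\le C\delta_d\,r^{n-1}.
\end{equation}

For $\z\in2\B$, the polynomial $l_\z+\omega(\z)(1+\|\x-\z\|^2/\eta)-g$ is nonnegative on $\K$, has bounded degree, and has norm at most $C(1+\omega(\z)/\eta)$. By Corollary \ref{cor-unif},
\[q_\z:=l_\z+\omega(\z)\big(1+\|\x-\z\|^2/\eta\big)+C\big(\eta+\omega(\z)\big)\in\F_k.\]
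By the definition of $\omega$,
\begin{equation}\label{qz}
q_\z(\x)-\Phi(\x)\le C\omega(\z)\big(1+\|\x-\z\|^2/\eta\big)+C\eta,\qquad\x\in\B.
\end{equation}

Let $\kappa_1(u):=c_k\,(T_{2k+1}(u/3)/u)^4$, normalized by $\int_{-1}^1\kappa_1=1$. On $[-3,3]$ we have $|T_{2k+1}(u/3)|=|\sin((2k+1)\arcsin(u/3))|$. Hence $|T_{2k+1}(u/3)/u|$ is at most $\min(k,1/|u|)$ there, and at least $ck$ for $|u|\le1/k$. It follows that
\[c_k\le Ck^{-3},\qquad\int_{1\le|u|\le3}\kappa_1\le Ck^{-3},\qquad\int_{-3}^3u^2\kappa_1\le Ck^{-2}\le C\eta.\]
The product $\kappa(\uu):=\prod_i\kappa_1(u_i)$ is a square of degree $8nk\le d$. Put
\[P(\x):=\int_{2\B}\kappa(\x-\z)\,q_\z(\x)\,d\z,\qquad S(\x):=\int_{2\B}\kappa(\x-\z)\,d\z.\]
Then $|S-1|\le Ck^{-3}$ on $\B$. Also $P-Sg\in Q_d$, because the integrand $\kappa(\x-\z)(q_\z-g)$ lies in $Q_d$, and a finite-dimensional convex set contains the mean of every bounded measurable map into it. Lemma \ref{lem-patch} and \eqref{qz} give $q\in\F_d$ with
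\[q(\x)-\Phi(\x)\le C\int_{3\B}\kappa(\uu)\big(1+\|\uu\|^2/\eta\big)\,\omega(\x-\uu)\,d\uu+C\eta,\qquad\x\in\B.\]
Integrate over $\B\cap\ball(\z_0,r)$, a set of measure at most $Cr^{n-1}$. The claim follows from \eqref{omega} and $\int_{3\B}\kappa(\uu)(1+\|\uu\|^2/\eta)\,d\uu\le C$.
\end{proof}

\subsection{Local behaviour of $\Phi_d$}
The program \eqref{sdp} minimizes only the total error. Nevertheless, for many orders its solution almost minimizes the error near any given point. As in the regularity theory of variational problems, we prove this by comparison with glued competitors on dyadic scales. Here gluing raises the order of the certificate, and we control the resulting loss by averaging over the order.

\begin{theorem}\label{th-local}
There are $C,d_0$ such that, for every $\z\in\B$ and $d\ge d_0$, at least half of the integers $\ell\in[d,2d)$ satisfy
\[\int_{\B\cap\ball(\z,r)}(\Phi_\ell-\Phi)\,d\mu\le C\delta_d\Big(r^{n-1}+\frac{(\log d)^2}{d}\Big)\qquad\text{for all }0<r\le1.\]
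\end{theorem}
\begin{proof}
For $j\ge0$ let $\lambda_j:=4^j-1$ and $W_j(\x):=(1+\lambda_j\|\x-\z\|^2)^{-n}$, so that $W_0=1$. Put
\[E_j(q):=\int_\B W_j\,(q-\Phi)\,d\mu,\qquad e_j(\ell):=\inf_{q\in\F_\ell}E_j(q),\]
and $D_j(\ell):=E_j(\Phi_\ell)-e_j(\ell)$. Then $D_0(\ell)\le\ell^{-3}$, and $e_j(\ell)$ is nonnegative and nonincreasing in $\ell$. On $\B$ we have $W_j\le C\sum_{i\ge0}4^{-ni}\,\mathbf 1_{\ball(\z,2^{i-j})}$, so Lemma \ref{lem-good} gives
\begin{equation}\label{ej}
e_j(d)\le C\delta_d\,2^{-j(n-1)}.
\end{equation}

\emph{Step 1: SOS weights.} Let $\zeta:=d^{-4}$, and take $U$ from Lemma \ref{lem-U} with $\Lambda=4n\lambda_{j+1}$. With $u:=\lambda_{j+1}\|\x-\z\|^2$, define
\begin{align*}
\alpha&:=(1+\lambda_j\|\x-\z\|^2)\,(1+u)\,U(u)^2,&\sigma&:=\alpha^n,\\
\beta&:=(\lambda_{j+1}-\lambda_j)\|\x-\z\|^2\,(1+u)\,U(u)^2,&\tau&:=\beta\textstyle\sum_{i<n}\alpha^i.
\end{align*}
All four are SOS in $\x$. The degrees of $\sigma$ and $\tau$ are at most $2m_j$, where $m_j:=2^j\lceil C\log d\rceil$. On $\B$, $\alpha$ equals $(W_{j+1}/W_j)^{1/n}$ and $\beta$ equals $1-(W_{j+1}/W_j)^{1/n}$, both up to the factor $((1+u)U(u))^2=1+O(\zeta)$. Therefore, on $\B$,
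\begin{gather*}
W_j\sigma\le(1+C\zeta)W_{j+1},\qquad W_j\tau\le W_j-W_{j+1}+C\zeta,\\
|\sigma+\tau-1|\le C\zeta.
\end{gather*}
Let $J$ be the largest integer with $m_J\le d$. Then $J\le C\log d$ and $2^{-J}\le C(\log d)/d$.

\emph{Step 2: gluing.} Let $j<J$, $\ell\ge d$ and $q\in\F_\ell$. Since $\tau(\Phi_\ell-g)+\sigma(q-g)\in Q_{\ell+m_j}$ and $2m_j\le\ell+m_j$, Lemma \ref{lem-patch} provides $q'\in\F_{\ell+m_j}$ with
\[q'-\Phi\le\tau(\Phi_\ell-\Phi)+\sigma(q-\Phi)+C\zeta\quad\text{on }\B.\]
Multiply by $W_j$, integrate, and take the infimum over $q$. As $E_0(\Phi_\ell)$ and $e_{j+1}(\ell)$ are bounded by \eqref{ej}, we obtain
\[e_j(\ell+m_j)\le E_j(\Phi_\ell)-E_{j+1}(\Phi_\ell)+e_{j+1}(\ell)+C\zeta.\]
Equivalently, $D_{j+1}(\ell)\le D_j(\ell)+e_j(\ell)-e_j(\ell+m_j)+C\zeta$. Hence, for all $j\le J$,
\begin{equation}\label{Dj}
D_j(\ell)\le\Delta(\ell)+Cd^{-3},\qquad\Delta(\ell):=\sum_{i<J}\big(e_i(\ell)-e_i(\ell+m_i)\big)\ge0.
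\end{equation}

\emph{Step 3: averaging.} By telescoping in $\ell$, and then by \eqref{ej} and $n\ge2$,
\[\sum_{\ell=d}^{2d-1}\Delta(\ell)\le\sum_{i<J}m_i\,e_i(d)\le C\delta_d\log d\sum_{i<J}2^{-i(n-2)}\le C\delta_d(\log d)^2.\]
So $\Delta(\ell)\le C\delta_d(\log d)^2/d$ for at least half of the $\ell\in[d,2d)$. For these $\ell$ and all $j\le J$, \eqref{ej} and \eqref{Dj} give
\[E_j(\Phi_\ell)\le C\delta_d\big(2^{-j(n-1)}+(\log d)^2/d\big).\]
Given $r\le1$, take the largest $j\le J$ with $2^{-j}\ge r$. Then $W_j\ge2^{-n}$ on $\ball(\z,r)$ and $2^{-j(n-1)}\le(2r)^{n-1}+2^{-J}$, which proves the theorem.
\end{proof}

\subsection{The rate of the algorithm}
\begin{defn}
Fix $\epsilon\ge0$. A point $\bar\x\in\X$ has \emph{order} $a\ge0$ if there is $c>0$ such that, for all small $r>0$,
\begin{equation}\label{order}
\int_{\X\cap\ball(\bar\x,r)}\max(\epsilon-\Phi,0)\,d\mu\ \ge\ c\,r^{n+a}.
\end{equation}
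\end{defn}
By a \emph{cone at} $\bar\x$ we mean the convex hull of $\bar\x$ and a ball of positive radius. There are three basic cases.
\begin{enumerate}
\item[(i)] If $\Phi(\bar\x)<\epsilon$ and $\X$ contains a cone at $\bar\x$, then $\bar\x$ has order $0$, by upper semicontinuity.
\item[(ii)] If $\Phi(\x)\le\epsilon-c\|\x-\bar\x\|$ on a cone at $\bar\x$ contained in $\X$, then $\bar\x$ has order $1$. For $\epsilon=0$ this holds, for instance, at every feasible point when $\X$ and $\Phi$ are convex and $\Phi<0$ at an interior point of $\X$.
\item[(iii)] If $\Phi(\bar\x)<\epsilon$ and $\X$ is the closure of an open set, then $\bar\x$ has some finite order. Indeed, the inradius of $\X\cap\ball(\bar\x,r)$ is a positive semi-algebraic function of $r$, so it exceeds a power of $r$ for small $r$ \cite[\S2.6]{bcr}.
\end{enumerate}

\begin{theorem}\label{th-rate}
Let $n\ge2$ and $\epsilon\ge0$, and let $\bar\x\in\X$ have order $a$. Then for all large $d$,
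\[\tilde f^\epsilon_d\le f(\bar\x)+C(\log d)^5\,d^{-\lambda},\qquad\lambda:=\min\Big\{\frac{\gamma+1}{n+a},\ \frac{\gamma}{1+a}\Big\}.\]
In particular, suppose that an optimal solution of \eqref{P} has order $a$.

{\rm (a)} If $a=0$, then $\tilde f^\epsilon_d\le f^*+C(\log d)^5\,d^{-2/n}$.

{\rm (b)} If $\Phi$ is Lipschitz and $a\in\{0,1\}$, then $\tilde f^\epsilon_d\le f^*+C(\log d)^5\,d^{-3/(n+a)}$.
\end{theorem}
\begin{proof}
Let $\ell\le d$ be given by Theorem \ref{th-local}, applied with $\z=\bar\x$ and with $\lfloor d/2\rfloor$ in place of $d$. Put $r:=M(\log d)^5d^{-\lambda}$, where $M\ge1$ is a constant. Then $\delta_d\le r^{1+a}/M$ and $\delta_d(\log d)^2/d\le r^{n+a}/M$. So for large $d$,
\[\int_{\B\cap\ball(\bar\x,r)}(\Phi_\ell-\Phi)\,d\mu\le Cr^{n+a}/M,\]
with $C$ independent of $M$. Suppose that $\Phi_\ell>\epsilon$ on $\X\cap\ball(\bar\x,r)$. Then $\Phi_\ell-\Phi\ge\max(\epsilon-\Phi,0)$ on this set, which contradicts \eqref{order} if $M$ is large enough. Hence some $\x\in\X\cap\ball(\bar\x,r)$ has $\Phi_\ell(\x)\le\epsilon$, and $\tilde f^\epsilon_d\le f(\x)\le f(\bar\x)+Cr$.
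\end{proof}

By (iii), Theorem \ref{th-rate} contains both parts of \cite[Theorem 3.4]{sip} for $n\ge2$. For part (a) of that result, take any feasible $\bar\x$ with $f(\bar\x)<f^*+\epsilon$. For part (b), take $\bar\x=\x^*$ and $\epsilon=0$.

\subsection{Worst-case examples}
\begin{theorem}\label{th-sharp}
Let $n\ge2$, $\X=\B$ and $f(\x)=\sum_i(1+x_i)$. There are instances of \eqref{P} with $p=4$ and $f^*=0$ that satisfy the standing assumptions, for which \eqref{sdp} has an optimal solution whenever it is feasible, and for which every choice of optimal solutions $\Phi_d$ behaves as follows.

{\rm (a)} For any given $\epsilon\ge0$ there is such an instance with $\Phi\equiv-1$ and $\tilde f^\epsilon_d\ge c\,d^{-3/n}$ for all $d$.

{\rm (b)} There is such an instance with $\Y_\x$ independent of $\x$, $g$ affine in $\x$, $\Phi=-f$, and $\tilde f^0_d\ge c\,d^{-3/(n+1)}$ for all $d$.
\end{theorem}

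The minimizer $(-1,\dots,-1)$ has order $0$ in (a) and order $1$ in (b). So both exponents in Theorem \ref{th-rate}(b) are optimal.

For $k\ge2$ put $N_k:=2k(2k-2)$ and $\nu_k:=(2k-1)(2k-2)$, so that
\begin{equation}\label{gap}
1/\nu_k-1/N_k\ge1/(8k^3).
\end{equation}
Part (a) of the next lemma is \cite[Lemma 8]{hs} after an affine change of variable. Part (b) adds that a nearly optimal certificate must have a large coefficient of top degree.

\begin{lemma}\label{lem-top}
Let $k\ge2$.

{\rm (a)} There are $A,G\in\R[t]$, of degrees $k$ and $k-2$, with $A^2+t^3(1-t)G^2=1+N_kt$.

{\rm (b)} Let $\beta+t=\sigma+t^3(1-t)\psi$, where $\beta\in\R$, $\sigma,\psi\in\R[t]$ are SOS, and $\deg\psi\le2k-4$. If $\beta\le1/\nu_k$, then the coefficient of $t^{2k-4}$ in $\psi$ is at least $16^k/96$. In all cases $\beta>1/\nu_{k+1}$.
\end{lemma}
\begin{proof}
(a) Write $m:=2k-1$, $N:=N_k=m^2-1$ and $t=\sin^2\phi$. With all Chebyshev polynomials evaluated at $1-2t=\cos2\phi$, define
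\[A:=kT_{k-1}-(k-1)T_k,\qquad tG:=2kU_{k-2}-2(k-1)U_{k-1}.\]
The last expression vanishes at $t=0$, so $G$ is a polynomial. Both sides of
\begin{equation}\label{trig}
A+\mathrm{i}\,G\sin^3\phi\cos\phi=e^{\mathrm{i}m\phi}(\cos\phi-\mathrm{i}\,m\sin\phi)
\end{equation}
equal $ke^{\mathrm{i}(2k-2)\phi}-(k-1)e^{2\mathrm{i}k\phi}$. Taking squared moduli gives (a).

(b) The argument of \eqref{trig} is $m\phi-\arctan(m\tan\phi)$, which increases from $0$ to $(k-1)\pi$ on $[0,\pi/2]$. Thus $tG$ has zeros $0=t_0<\dots<t_{k-2}<1$ with $(-1)^iA(t_i)>0$.

Let $V:=(T_{k-1}-T_k)/2=\sin\phi\sin m\phi$ and $R:=(V-t^2G)/m$. From \eqref{trig},
\[A=\cos\phi\cos m\phi+mV,\qquad AV=mt+t^2G\cos\phi\cos m\phi.\]
Hence $AR=t-t^2GV$. As $V(0)=0$, this gives $AR\equiv t$ modulo $t^3G$.

Let $\mathcal L(P)$ be $(-1)^k4^{1-k}$ times the coefficient of $t^k$ in $P$. Then $\mathcal L(A)=-2(k-1)$, $\mathcal L(t^2G)=2(k-1)$ and $\mathcal L(V)=\mathcal L(R)=-1$. So $P:=A-(k-1)R$ has $\mathcal L(P)=-(k-1)$.

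Now let $\beta\le1/\nu$, where $\nu:=\nu_k=N-2(k-1)$. After adding a constant to $\sigma$ we may assume $\beta=1/\nu$. Write $\nu\sigma=\|\mathbf F\|^2$, where $\mathbf F$ is a vector of polynomials of degree at most $k$. Then $\|\mathbf F\|^2=1+\nu t-\nu t^3(1-t)\psi$. So $\mathbf F(0)$ is a unit vector, and $F:=\mathbf F(0)\cdot\mathbf F$ satisfies
\[F(0)=1,\qquad F'(0)=\nu/2,\qquad F^2\le1+\nu t\ \text{ on }[0,1].\]
Since $A^2\equiv1+Nt$ and $AR\equiv t$, we have
\[2A(P-F)\equiv(A-F)^2+(1+\nu t-F^2)\pmod{t^3G}.\]
The right side is divisible by $t^2$ and nonnegative on $[0,1]$. As $A(0)=1$, we get $P-F=t^2D$ with $\deg D\le k-2$. Dividing by $t^2$ and evaluating at $t_i$ gives $(-1)^iD(t_i)\ge0$ for $0\le i\le k-2$.

The coefficient of $t^{k-2}$ in $D$ is $\sum_iD(t_i)/\prod_{l\ne i}(t_i-t_l)$, and the $i$-th product has sign $(-1)^{k-i}$. Hence $\mathcal L(P-F)\ge0$, that is, $\mathcal L(F)\le-(k-1)$. The coefficient of $t^{2k-4}$ in $\psi$ equals that of $t^{2k}$ in $\sigma$, so it is at least $(k-1)^216^{k-1}/\nu\ge16^k/96$.

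For the last claim, apply this with $k+1$ in place of $k$, and note that the coefficient of $t^{2k-2}$ in $\psi$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-sharp}]
Let $\y=(t,v,w,s)$. In case (a) put $a:=0$ and $\xi:=f(\x)$. In case (b) put $a:=1$ and $\xi:=s^2$. The generators $h_j$ are
\begin{gather*}
\pm v(1-v),\quad\pm vw,\quad\pm vs,\quad w(1-w),\quad s(1-s),\quad(1-v)(1-t^2),\\
h:=(v+s)^2\,t^3\,(v+w-t),\qquad h_*:=(1-w)^6-(1-v)(L\xi)^{2(n+a)},
\end{gather*}
where $L\ge1$ depends only on $n$ and is chosen in Step 2. The set $\K$ lies in the union of the affine spaces
\[V_1:=\{v=1,\ w=s=0\},\qquad V_0:=\{v=0\},\]
and it has nonempty interior in each of them. On $V_1$ it is given by $\x\in\B$, $0\le t\le1$.

Let $g_0:=-vt-a(1-v)f(\x)$, so that $\max_{\Y_\x}g_0=0$ for all $\x\in\B$. We take $g:=Mg_0-1$ in case (a), with $M>0$ chosen in Step 4, and $g:=g_0-f$ in case (b). Then $\Phi$ is as stated. Moreover $\Phi_d=Mq_d-1$ in (a) and $\Phi_d=q_d-f$ in (b), where $q_d$ is optimal for \eqref{sdp} with $g_0$ in place of $g$.

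\emph{Step 1: the assumptions and attainment.} A polynomial of degree at most $2d$ can be written as $P_0(\x,t,w,s)+vP_1(\x,t)$ plus a combination of $v(1-v)$, $vw$, $vs$ with coefficients of degree at most $2d-2$. Each of these coefficients is a difference of two SOS of degree at most $2d-2$. If the polynomial vanishes on $\K$, then $P_0=P_1=0$, so it belongs to $Q_d$. For polynomials of degree at most $2d$, membership in $Q_d$ therefore depends only on the restriction to $V_0\cup V_1$. We write $\equiv$ for equality on this set.

The generators are Archimedean. Indeed, $1-w^2=(1-w)^2+2w(1-w)$, the same holds for $s$ and $v$, and
\[2-t^2\equiv v^2(t^4-t^3-t^2+2)+v^2h+(1-v)(1-t^2)+(1-v)^2,\]
where $t^4-t^3-t^2+2=(t^2-t/2-1)^2+(3t^2/4-t+1)$ is SOS.

Next, $Q_d$ is closed. Take a convergent sequence in $Q_d$, and write each element with a fixed number of terms $u^2h'$, where $h'$ is $1$ or a generator. These terms are uniformly bounded on $\K$, so each $u$ is bounded for the seminorm $\max_\K|u|\sqrt{h'}$. Along a subsequence, each $u$ converges modulo the kernel of this seminorm. The limit of the sequence thus agrees on $\K$ with an element of $Q_d$, and so lies in $Q_d$. Since feasible polynomials satisfy $q\ge\Phi$ on $\B$, the sublevel sets of \eqref{sdp} are compact, and the infimum is attained.

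\emph{Step 2: an upper bound on the optimal value.} Let $d$ be large, and put $k:=d-1$, $N:=N_k$, $j:=\lfloor k/2\rfloor$ and $r:=L^{-1}j^{-3/(n+a)}$. Homogenizing Lemma \ref{lem-top}(a) with $v+w$ and multiplying by $(v+s)^2/N$ shows that
\[H_1:=(v+s)^2(v+w)^{2k-1}\big((v+w)/N+t\big)\in Q_d.\]
Also $H_2:=w^{2k-4}\big(s^2(w-t)^2(w^2+wt+t^2)+h\big)\in Q_d$. This polynomial vanishes on $V_1$ and equals $s^2w^{2k-1}(w-t)$ on $V_0$. Checking on $V_0$ and $V_1$ separately, we find
\begin{equation}\label{c1}
\tfrac1N+vt+2s^2w^{2k}\equiv H_1+H_2+\tfrac1N(1-v)^2+\big(1-\tfrac1N\big)s^2w^{2k}\in Q_d.
\end{equation}
By the Markov--Luk\'acs theorem in the variable $w$,
\begin{equation}\label{c2}
2s^2(w^{2j}-w^{2k})\in Q_d.
\end{equation}

Take $U$ from Lemma \ref{lem-U} with $\Lambda=2n/r$ and $\zeta=1/2$, and let $P(u):=(14\,U(u/r))^{2n}$. This is a square of degree $O(r^{-1/2})=O(d^{3/4})$, and
\begin{equation}\label{Pb}
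7^{2n}\le(1+u/r)^{2n}P(u)\le21^{2n}\qquad\text{for }0\le u\le2n.
\end{equation}
We claim that $b(\x):=6r^aP(f(\x))$ satisfies
\begin{equation}\label{c3}
b+a(1-v)f-2s^2w^{2j}\in Q_d.
\end{equation}
All certificates in the proof of this claim have degree at most $2j+O(d^{3/4})$, which is at most $2d$ for large $d$. Note that
\[f(2n-f)=n\sum_i\theta_i+\sum_{i<l}(x_i-x_l)^2\in Q_1,\]
so Markov--Luk\'acs applies to polynomials in $f$ that are nonnegative on $[0,2n]$.

For $0\le w\le1$ we have $w^{2j}j^6(1-w)^6\le\max_{u\ge0}u^6e^{-2u}<2$. Hence, with $z:=\xi/r$,
\[H_3:=3-w^{2j}(1+z^{2(n+a)})\equiv\big[3-w^{2j}(1+j^6(1-w)^6)\big]+j^6w^{2j}h_*\]
lies in $Q_{j+O(1)}$. If $a=0$, the polynomial in \eqref{c3} equals
\[2P(f)H_3+2w^{2j}\big[P(f)(1+z^{2n})-1\big]+2w^{2j}(1-s^2).\]
If $a=1$, it agrees on $V_0\cup V_1$ with
\[2r(1-v)^2\big(H_3+w^{2j}(1-z+z^{2n+2})\big)+v^2b+(1-v)^2\big[b+f-6r\big],\]
where $1-z+z^{2n+2}$ is nonnegative on $\R$ and so is SOS. In each of the last two expressions the square bracket is a polynomial in $f$, and it is nonnegative on $[0,2n]$ by \eqref{Pb}. This proves \eqref{c3}.

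Adding \eqref{c1}, \eqref{c2} and \eqref{c3} gives $1/N+b-g_0\in Q_d$. By \eqref{Pb},
\[\int_\B b\,d\mu\le C_nr^{n+a}=C_nL^{-(n+a)}j^{-3},\]
where $C_n$ depends only on $n$. Since $j\ge k/3$, we can fix $L$ so that this is at most $1/(8k^3)$. By \eqref{gap} there is then $d_1\ge4$, depending only on $n$, such that
\begin{equation}\label{value}
\int_\B q_d\,d\mu\le1/\nu_k\qquad\text{for all }d\ge d_1.
\end{equation}

\emph{Step 3: a pointwise lower bound.} Let $d\ge d_1$. Fix a certificate of $q_d-g_0\in Q_d$, and let $\psi$ be the multiplier of $h$. Since $\deg h=6$, we have $\deg\psi\le2k-4$. So the coefficient $\tau$ of $t^{2k-4}$ in $\psi$ does not depend on $(\x,v,w,s)$.

By \eqref{value}, some $\x_0\in\B$ has $q_d(\x_0)\le1/\nu_k$. On the line $V_1\cap\{\x=\x_0\}$ we have $g_0=-t$ and $h=t^3(1-t)$, and all other generators are nonnegative constants. Lemma \ref{lem-top}(b) gives $\tau\ge16^k/96$.

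Now take $v=0$ and $w=1-1/(4k)$, so that $w^{2k}\ge1/2$. Let $\x\in\B$ and $s\in[0,1]$ satisfy
\[\xi\le r_k:=L^{-1}(4k)^{-3/(n+a)}.\]
Then $h_*\ge0$, and the segment $0\le t\le w$ lies in $\K$. All terms of the certificate are nonnegative on this segment, so there
\[0\le s^2t^3(w-t)\,\psi\le q_d(\x)+af(\x).\]
The middle term has degree at most $2k$ in $t$, and its coefficient of $t^{2k}$ is $-s^2\tau$. By \eqref{cheb},
\begin{equation}\label{bump}
q_d(\x)+af(\x)\ge s^2w^{2k}/24\ge s^2/48.
\end{equation}

\emph{Step 4: conclusion.} We first deal with $d<d_1$ by restricting certificates to lines in $V_1$, as in Step 3. For $d\le2$ the program is infeasible, since $h$ cannot be used and $\beta+t$ is never SOS. For $3\le d<d_1$, the last claim of Lemma \ref{lem-top}(b) gives $q_d>1/\nu_d\ge1/(4d_1^2)$ on $\B$ whenever the program is feasible.

In case (a), choose $M>4d_1^2(1+\epsilon)$. Then $f^\epsilon_d=+\infty$ for $d<d_1$. For $d\ge d_1$, \eqref{bump} with $s=1$ gives $\Phi_d(\x)\ge M/48-1>\epsilon$ whenever $f(\x)\le r_k$. Hence $f^\epsilon_d\ge r_k$.

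In case (b), $\Phi_d(\x)\le0$ means $f(\x)\ge q_d(\x)$, so $f^0_d\ge1/(4d_1^2)$ for $d<d_1$. For $d\ge d_1$, \eqref{bump} with $s^2=r_k$ gives $\Phi_d\ge r_k/48-2f$ on $\B$. Hence $f^0_d\ge r_k/96$.

In both cases the value at every order $d$ is at least $c\,d^{-3/(n+a)}$. This bound decreases with $d$, so it also holds for the minimum over all orders up to $d$.
\end{proof}

\section{Conclusion}
For Lipschitz value functions, the worst-case exponent of Lasserre's scheme is $3/n$ at a slack minimizer satisfying the cone condition, and $3/(n+1)$ at a regular active one. It depends on the number of decision variables and, once $p\ge4$, not on the number of index variables. In our examples $\Phi$ is affine, so the loss is due to the truncation of the certificates and not to any difficulty in approximating $\Phi$.

Two questions remain open. Without the Lipschitz hypothesis, Theorems \ref{th-rate} and \ref{th-sharp} only place the exponent of the slack case between $2/n$ and $3/n$. We also do not know how much of the logarithmic factor is necessary.

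\end{document}
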